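\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[sc]{mathpazo}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}[1]{\mathbf{E}[#1]}
\renewcommand{\paragraph}[1]{\par\vspace{0.15cm}\noindent{\bf #1}}

\title{Parallel Balanced Allocations:\\ A Short Proof for the Heavily Loaded Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the parallel balls-into-bins problem, where $m\ge n$ balls must find places in $n$ anonymous bins by exchanging messages with them in synchronous rounds. Lenzen, Parter and Yogev~\cite{LPY19} showed that, for known $m$ and $n$, a maximal load of $m/n+O(1)$ can be reached in $O(\log\log(m/n)+\log^* n)$ rounds with $O(m)$ messages, with high probability (w.h.p.). Their proof treats two ranges of the remaining load separately, uses negative association, and leaves the last $O(n)$ balls to a theorem of Lenzen and Wattenhofer~\cite{LW16}.

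We give a short proof that needs none of these three ingredients. It applies one union bound twice: to sets of bins that receive too few requests, and then to sets of balls whose requests are all rejected. The only outside result we use is Chernoff's bound for a binomial random variable. In particular, the $O(\log^* n)$ part is proved in full.
\end{abstract}

\section{Introduction}
If each of $m\ge n\log n$ balls joins one of $n$ bins at random, the fullest bin typically exceeds the average by $\Theta(\sqrt{(m/n)\log n})$. A few rounds of communication between balls and bins bring this excess down to a constant. In this paper, we show that very little probability theory is needed to prove this.

\paragraph{The Classical Setting.}
For $m=n$, Azar et al.~\cite{ABKU99} showed that inserting the balls one at a time, each into the emptier of two random bins, gives load $O(\log\log n)$. Adler et al.~\cite{ACMR98} began the study of parallel versions of this process. They considered algorithms that are \emph{symmetric} (bins are anonymous) and \emph{non-adaptive} (each ball fixes its candidate bins in advance). Using adaptivity, Lenzen and Wattenhofer~\cite{LW16} achieved load $2$ in $\log^* n+O(1)$ rounds with $O(n)$ messages.

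\paragraph{The Heavily Loaded Case.}
Berenbrink et al.~\cite{BCSV06} proved that the sequential two-choice process has excess $O(\log\log n)$ for every $m$. In the parallel setting, Lenzen, Parter and Yogev~\cite{LPY19} obtained constant excess. Their algorithm places all but $O(n)$ balls using a rising threshold, and then runs the algorithm of~\cite{LW16} on virtual bins.

Their analysis has three stages. While more than $n\,\mathrm{polylog}(n)$ balls remain, w.h.p.\ every bin meets its threshold. From there down to $O(n)$ balls, the bins that miss it are counted using negative association~\cite{DR98}, with a further case distinction on the expected count. The third stage is the analysis in~\cite{LW16}.

\paragraph{Our Results.}
We give a new proof of the main theorem of~\cite{LPY19}.

\begin{theorem}[\cite{LPY19}, Theorem 1]\label{thm:main}
For known $m\ge n\ge 2$, some symmetric adaptive parallel algorithm w.h.p.\ allocates $m$ balls to $n$ bins with maximal load $m/n+O(1)$, using $O(\log\log(m/n)+\log^* n)$ rounds and $O(m)$ messages in total.
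\end{theorem}

All three stages are replaced by applications of a single elementary lemma (Lemma~\ref{lem:few}), and the proof never compares $m/n$ with a function of $n$. We also recover the message bounds for individual balls and bins (Theorem~\ref{thm:full}). As in~\cite{LPY19}, the hidden constants depend on the exponent $c$ in the error probability $n^{-c}$; we do not optimize them. The lower bound and the asymmetric algorithm of~\cite{LPY19} are separate results, which we do not revisit.

\paragraph{Additional Related Work.}
Talwar and Wieder~\cite{TW14} simplified the analysis of the sequential heavily loaded process. Bertrand and Lenzen~\cite{BL14} studied parallel algorithms given by a schedule of thresholds and numbers of requests. Recently, Bender et al.~\cite{BKSS26} used thresholds similar to those of~\cite{LPY19} for history-independent load balancing. Their estimate for one round (Lemma~4.3 there) also has two ranges, handled by the inequalities of Markov and McDiarmid. The union bound over subsets that we use is folklore; see~\cite{IK10,LL14} for sharper forms.

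\subsection{The Approach in a Nutshell}
\paragraph{From $m$ Balls to $O(n)$.}
Up to rounding, our first phase is that of~\cite{LPY19}. When about $a$ balls per bin remain, the threshold rises by only $a-a^{2/3}$, so a bin rarely falls short of requests. We also borrow two of their observations: the thresholds force a lower bound on the number of remaining balls, and a bin that falls short costs at most $a$ balls.

The difference is in how these bins are counted. If $s$ given bins all fall short, then so does their \emph{total} number of requests. This total is one binomial variable, so the dependence between bins plays no role. A union bound over sets of size $\lceil n/a^3\rceil$ then works for every $a$ above a constant. For large $a$ these sets are single bins, which is why that range needs no separate argument.

\paragraph{From $O(n)$ Balls to None.}
Following~\cite{LW16}, who trace the idea to earlier work on parallel hashing, we let the number of requests per ball grow as a tower of twos. We give each bin one constant budget of acceptances for the whole phase, and an acceptance is spent even if the ball goes elsewhere. The phase has only $O(n)$ requests, so by counting, only a small fraction of the bins can run out. If $s$ given balls are all rejected, they have spent none of the budget, so all their requests went to bins exhausted by \emph{other} requests. This is unlikely, much as in the usual proof that random bipartite graphs expand, and the same union bound applies.

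\section{Preliminaries}
Throughout, $m\ge n\ge2$, $\log$ has base $2$, and $\log\log(m/n)$ is read as $1$ if $m/n<4$.

\begin{definition}[With high probability]
An event holds w.h.p.\ if it fails with probability at most $n^{-c}$, where the integer $c\ge1$ is an arbitrary constant chosen in advance.
\end{definition}

We fix $c$ and write $\gamma=c+3$. The following bound is standard; see, e.g., \cite[Chapter~4]{MU17}.

\begin{lemma}[Chernoff Bound]\label{lem:chernoff}
If $X$ is binomial with mean $\mu$, then for $0<\delta<1$ and $t>0$,
\[
\Pr[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}
\qquad\text{and}\qquad
\Pr[X\ge\mu+t]\le e^{-t^2/(2\mu+t)}.
\]
\end{lemma}

The next lemma is our main tool. The factor $1/x$ in its conclusion lets us add up the error probabilities of arbitrarily many rounds.

\begin{lemma}[Few Bad Objects]\label{lem:few}
Let $U\ge n$ and $x\ge3$. Among at most $U$ objects, a random subset is \emph{bad}. Suppose that, for every $s\ge1$, any $s$ given objects are all bad with probability at most $x^{-\gamma s}$. Then
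\[
\Pr[\text{at least $U/x$ objects are bad}]\le n^{-c}/x.
\]
\end{lemma}
\begin{proof}
Let $s=\lceil U/x\rceil$. There are at most $(eU/s)^s\le(ex)^s\le x^{2s}$ sets of $s$ objects. The probability that one of them is entirely bad is thus at most $x^{(2-\gamma)s}\le(x^s)^{-c}/x$. Finally, $x^s\ge xs\ge U\ge n$.
\end{proof}

\section{The Parallel Symmetric Algorithm}
\paragraph{The Model.}
We use the synchronous model of~\cite{LPY19}. A round has three steps: balls send messages to bins, bins reply to balls that have contacted them, and balls may commit to a bin. All participants know $m$ and $n$. There are no identifiers, and balls need not agree on a numbering of the bins. A ball is \emph{active} until it commits.

\paragraph{High-Level Description.}
Every request goes to a bin chosen uniformly and independently at random. Two requests count separately even if they have the same ball and bin. A bin accepts as many requests as its current limit permits and ignores the others. If it has to choose, it does so uniformly at random; this matters only for the message bounds of individual balls. A ball with an accepted request commits to an accepting bin in the same round.

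Fix an integer constant $A\ge2^{12}$ such that
\begin{equation}\label{eq:A}
e^{-a^{1/3}/2}\le a^{-3\gamma}\qquad\text{for all }a\ge A,
\end{equation}
and set $N=(A+2)n$, $K=2(A+2)8^{\gamma}$ and $D=\lceil\log N\rceil$. Define two integer sequences by
\begin{align*}
a_0&=\lfloor m/n\rfloor, & a_{i+1}&=\lceil a_i^{2/3}\rceil, &&\text{up to the first $k\ge0$ with $a_k\le A$;}\\
d_0&=1, & d_{j+1}&=\min\{2^{d_j},D\}, &&\text{up to the first $h$ with $d_h=D$.}
\end{align*}

\paragraph{The Algorithm $\A$:}
\begin{enumerate}
\item For $i=0,\ldots,k-1$: every active ball sends one request, and every bin accepts requests up to a total load of $a_0-a_{i+1}$.
\item For $j=0,\ldots,h$: every active ball sends $d_j$ requests, and every bin accepts requests until it has accepted $K$ of them over the whole of this phase. A ball that commits notifies the bin it chose.
\end{enumerate}

The following statement contains Theorem~\ref{thm:main} and corresponds to Theorem~6 of~\cite{LPY19}.

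\begin{theorem}\label{thm:full}
Let $m\ge n\ge2$. Algorithm $\A$ always stops after $O(\log\log(m/n)+\log^*n)$ rounds with maximal load at most $m/n+O(1)$. W.h.p., it allocates all balls and uses $O(m)$ messages. Any given ball sends and receives $O(1)$ messages in expectation and $O(\log n)$ messages w.h.p. Moreover, w.h.p.\ the numbers of messages sent and received by every bin are each at most
\begin{equation}\label{eq:bin}
\frac mn+O\left(\Big(\frac mn\Big)^{2/3}+\sqrt{\frac mn\log n}+\log n\right).
\end{equation}
\end{theorem}

Expression~\eqref{eq:bin} is an explicit form of the bound $(1+o(1))m/n+O(\log n)$ of~\cite{LPY19}: it is $(1+o(1))m/n$ if $m/n=\omega(\log n)$, and $O(\log n)$ if $m/n=O(\log n)$.

\begin{proof}
No load ever exceeds $a_0+K\le m/n+K$. For $i<k$ we have $a_i>2^{12}$, and so
\begin{equation}\label{eq:decay}
a_{i+1}\le2a_i^{2/3}\le a_i^{3/4}\le a_i/2.
\end{equation}
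Hence $k=O(\log\log(m/n))$, and clearly $h=O(\log^*n)$.

We now show that all balls are allocated. Let $M_i$ be the number of active balls after $i$ rounds of Phase~1. Call a bin \emph{short} in round $i$ if it receives fewer than $a_i-a_{i+1}$ requests, and let $Z_i$ be the number of such bins.

\begin{claim}\label{cl:short}
In round $i<k$, any $s$ given bins are all short with probability at most $a_i^{-3\gamma s}$.
\end{claim}
\begin{proof}
Condition on the earlier rounds. No bin holds more than $a_0-a_i$ balls, so $M_i\ge na_i$. The total number $X$ of requests to the $s$ bins is therefore binomial with mean $\mu\ge sa_i$. If all of them are short, then $X\le s(a_i-a_i^{2/3})\le(1-a_i^{-1/3})\mu$. By Lemma~\ref{lem:chernoff} and~\eqref{eq:A}, this has probability at most $e^{-sa_i^{1/3}/2}\le a_i^{-3\gamma s}$.
\end{proof}

\begin{claim}\label{cl:heavy}
With probability at least $1-n^{-c}/2$, we have $M_i\le(a_i+2)n$ for all $i\le k$, and in particular $M_k\le N$.
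\end{claim}
\begin{proof}
In round $r$ every bin has room for at least $a_r-a_{r+1}$ more balls, so at least $(n-Z_r)(a_r-a_{r+1})$ balls commit. Summing over $r<i$ and using $m\le(a_0+1)n$ gives
\begin{equation}\label{eq:M}
M_i\le(a_i+1)n+\sum_{r<i}a_rZ_r.
\end{equation}
By Claim~\ref{cl:short} and Lemma~\ref{lem:few} with $U=n$ and $x=a_r^3$, we have $Z_r\le n/a_r^3$ except with probability $n^{-c}/a_r^3$. The $a_r$ with $r<k$ are distinct integers larger than $2$, so $\sum_{r<k}a_r^{-2}\le1/2$. Thus the error probabilities add up to at most $n^{-c}/2$, and if no error occurs, the sum in~\eqref{eq:M} is at most $n$.
\end{proof}

\begin{claim}\label{cl:light}
Condition on any outcome of Phase~1 with $M_k\le N$. With probability at least $1-n^{-c}/2$, Phase~2 allocates all remaining balls using at most $2N$ requests.
\end{claim}
\begin{proof}
We maintain the invariant that round $j$ starts with at most $N/d_j^3$ active balls. It holds for $j=0$. Condition on a history up to the start of round $j$ in which it has held so far. The $d_r$ are distinct positive integers, so rounds $0,\ldots,j$ have at most $\sum_{r\le j}N/d_r^2\le2N$ requests in total.

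Fix a set $S$ of $s$ active balls, and reveal the round-$j$ requests of all other balls. Call a bin \emph{crowded} if it has received at least $K$ requests in this phase, not counting the round-$j$ requests of $S$. At most $2N/K=8^{-\gamma}n$ bins are crowded. If all of $S$ stays active, then every bin that $S$ contacts in round $j$ has spent its $K$ acceptances on other requests, and so is crowded. The $sd_j$ requests of $S$ are still uniform and independent, whence
\[
\Pr[\text{all of $S$ stays active}]\le8^{-\gamma sd_j}.
\]
Apply Lemma~\ref{lem:few} with $U=N$ and $x=8^{d_j}$. Except with probability $n^{-c}/8^{d_j}$, fewer than $N/8^{d_j}$ balls stay active. For $j<h$ this is at most $N/d_{j+1}^3$, as required, and for $j=h$ it is less than $1$. The error probabilities add up to at most $n^{-c}/7$.
\end{proof}

Let $G$ be the event that the conclusions of Claims~\ref{cl:heavy} and~\ref{cl:light} both hold. Then $\Pr[G]\ge1-n^{-c}$, and on $G$ all balls are allocated.

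\paragraph{Number of Messages.}
On $G$, by~\eqref{eq:decay}, the number of requests is at most
\[
Q:=m+\sum_{0<i<k}(a_i+2)n+2N=m+O(m^{2/3}n^{1/3})=O(m).
\]
Each request causes at most one reply and one notification. This proves Theorem~\ref{thm:main}. It remains to count the messages of individual bins and balls.

A bin sends at most $a_0+K$ replies and receives at most $K$ notifications. To count its requests, read the destinations of all requests, round by round, from one infinite sequence of independent uniform bins. On $G$ at most the first $Q$ entries are used. By Lemma~\ref{lem:chernoff} and a union bound, with probability at least $1-n^{-c}/4$ no bin occurs among these more than $Q/n+O(\sqrt{(Q/n)\log n}+\log n)$ times. This gives~\eqref{eq:bin}, with total error probability at most $(\frac12+\frac17+\frac14)n^{-c}<n^{-c}$.

Now fix a ball. Claim~\ref{cl:short} with $s=1$ gives $\E{Z_r}\le n/a_r^3$, so $\E{M_i}\le(a_i+2)n$ by~\eqref{eq:M}. By symmetry, the ball is active in round $i<k$ with probability $\E{M_i}/m\le2a_i/a_0\le2^{1-i}$. In Phase~1 it thus sends $O(1)$ requests in expectation and $O(\log n)$ w.h.p. In Phase~2 it never sends more than $\sum_jd_j\le3D=O(\log n)$ requests. All balls together send at most $2N+3Dm(1-\Pr[G])=O(m)$ requests in Phase~2 in expectation, which by symmetry is $O(1)$ per ball.
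\end{proof}

\paragraph{A Note on Success Probability.}
The bound $1-n^{-c}$ holds for all $m\ge n\ge2$, with no assumption that $n$ is large. It holds even if the number of rounds exceeds every polynomial in $n$, since the error probabilities of the rounds are terms of a convergent series.

\section{Conclusion}
We derived the symmetric allocation theorem of~\cite{LPY19}, including its $O(\log^*n)$ phase, from Chernoff's bound and one union bound over sets. In the first phase, a set of bins is unlikely to be short because its requests form a single binomial variable. In the second, a set of balls is unlikely to be rejected because other requests can exhaust only a few bins.

The additive constant in our load bound is large, whereas for $m=n$ the finer analysis of~\cite{LW16} gives load $2$. It would be interesting to know whether an equally short argument gives load $\lceil m/n\rceil+1$ for all $m\ge n$, with the same asymptotic numbers of rounds and messages.

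\end{document}
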